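# The Exact Price of Correlated Aggregation Without Superadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract—**On a stream of pairs $(x,y)$ with $y\in\{0,\dots,Y-1\}$, a correlated aggregate query asks for a statistic $f$ of the identifiers $x$ whose attribute $y$ is at most a threshold revealed at query time. The general method of Tirthapura and Woodruff needs $f$ to be superadditive, to be stable under small deletions, and to obey a growth condition: a union of $j$ sets has value at most $g(j)$ times the largest of their values. We ask what the growth condition gives by itself, for a monotone, polynomially bounded $f$ that has a streaming approximation scheme.

We show that $g$ is the tradeoff curve between accuracy and space. With $t$ passes, factor $(1+\epsilon)g(h)$ is achievable using $\widetilde O(Y^{1/(ht)}/\epsilon)$ copies of the streaming algorithm. For all fixed $h,t$ and every nondecreasing submultiplicative $g$ with $g(1)=1$, some such aggregate has an exact $O(\log Y)$-bit sketch, yet needs $\Omega(Y^{1/(ht)})$ bits for any factor below $g(h+1)$. The lower bound uses no deletions.

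For the maximum number of disjoint intervals, over a polynomial universe, the best factor in one pass and polylogarithmic space is $\Theta(\log Y/\log\log Y)$. We also show that for smooth aggregates both superadditivity and the growth condition can be dropped.

## I. Introduction

We study summaries of a stream $S=(x_1,y_1),\dots,(x_n,y_n)$, in which each identifier $x_k$ carries an attribute $y_k\in\{0,\dots,Y-1\}$. Write $S_{\le c}$ for the multiset of identifiers with attribute at most $c$. An algorithm makes $t$ passes over the stream, is then given $c$, and must estimate the *correlated aggregate* $f(S_{\le c})$.

Tirthapura and Woodruff [1] reduce this problem to sketching $f$ on a whole stream. Besides boundedness and a mergeable sketch, they assume superadditivity (their Condition II), stability under removal of a set of small value (Condition IV), and the following (Condition III, where $g$ is called $c_1^f$):

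$$f(R_1\uplus\dots\uplus R_j)\le g(j)\cdot\max_i f(R_i). \tag{1}$$

Superadditivity excludes many statistics. Suppose that identifiers are requests to book a room for an interval of time, and that the attribute is the cost of serving a request. A manager may ask how many non-overlapping requests of cost at most $c$ can be accepted. This aggregate, like covering numbers and matching sizes, is *sub*additive. It still satisfies (1), with $g(j)=j$.

In [1], the function $g$ appears only as a factor in the space bound. We ask what it determines when Conditions II and IV are absent.

### A. Contributions

All our aggregates are monotone. In this overview, $n$ and the values of $f$ are polynomial in $Y$, and $\widetilde O$ hides powers of $\log Y$.

*a) A General Scheme from the Growth Condition:* Suppose $f$ satisfies (1) and has a streaming $\rho$-approximation. For integers $h,t$ with $ht\le\log Y$, we obtain factor $(1+\epsilon)\rho\,g(h)$ in $t$ passes, using $\widetilde O(Y^{1/(ht)}/\epsilon)$ copies of that algorithm (Theorems 1 and 2). The copies are never merged.

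*b) A Matching Lower Bound:* Fix $h$, $t$ and a nondecreasing submultiplicative $g$ with $g(1)=1$. We construct an aggregate that satisfies (1) and has an exact, deterministic, mergeable sketch of $O(\log Y)$ bits. Any factor below $g(h+1)$ for it requires $\Omega(Y^{1/(ht)})$ bits in $t$ passes (Theorem 4).

Consider, for example, subadditive aggregates with polylogarithmic-space approximation schemes. For fixed $t$ and a fixed non-integer factor $K>1$, their worst-case correlated space complexity is

$$\widetilde\Theta\big(Y^{1/(t\lfloor K\rfloor)}\big).$$

*c) Smooth Aggregates:* Every aggregate that is smooth in the sense of Braverman and Ostrovsky [2] has a one-pass $(1+\epsilon)$ reduction to streaming (Theorem 3). The overhead is polynomial in $\epsilon^{-1}\log Y$ when the smoothness parameters are polynomially related. This covers all monotone submodular aggregates, and all aggregates satisfying Conditions II and IV.

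*d) Interval Selection:* For the booking example, with endpoints in $[0,Y)$, the best one-pass factor in polylogarithmic space is $\Theta(\log Y/\log\log Y)$ (Theorem 5).

### B. Related Work

Correlated aggregates on streams originate with Gehrke *et al.* [3]. In one pass they are equivalent to sliding windows over asynchronous streams [4], [5]. They also capture the expiration model of Blank *et al.* [6], when expiration times are bounded. The multipass model is from [1], which proves a $Y^{\Omega(1/t)}/\log Y$ lower bound for streams with negative weights.

For windows whose items arrive in order, smooth histograms [2] give factor $1+\epsilon$ for smooth functions. Krauthgamer and Reitblat [7] give factor $(2+\epsilon)\rho^2$ for monotone subadditive functions, with logarithmic overhead. Blank *et al.* remark that this framework does not seem to apply to general expirations. Theorem 3 extends its smooth case. Theorems 2 and 4 give the cost of extending its subadditive case.

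For interval selection, the estimator of Cabello and Pérez-Lantero [8] together with [7] gives a constant factor on in-order windows in polylogarithmic space. For reporting a solution on such windows, Alexandru and Konrad [9] obtain factor $11/3+\epsilon$ and rule out $5/2-\epsilon$ in sublinear space. Their lower bound uses the three-player case of the CHAIN problem of Cormode, Dark and Konrad [10]. Theorem 5 uses the many-player case.

Narrowing a range in each pass goes back to Munro and Paterson [11]. Theorem 3 combines the dyadic splitting of [1], [5], collapsing as in the q-digest [12], and the pruning test of [2].

Our main lower bound combines Shamir's secret sharing [13] with round elimination [14], [15]. For $h=1$, its exponent $1/t$ is familiar from pass elimination [16]. The closest argument we know is that of Chakrabarti and Wirth [17], who combine tree pointer jumping with an algebraic set system to prove a tradeoff for set cover. Pointers are hidden from players in other ways in [18], [19].

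*Roadmap:* Section II gives the algorithms, Section III the multipass lower bound, and Section IV the result on intervals.

## II. Correlated Estimation Under a Growth Condition

Throughout, $f$ is defined on finite multisets, is monotone under inclusion, and has $f(\emptyset)=0$. Its nonzero values on multisets of size at most $n$ lie in $[1,f_{max}]$, where $f_{max}\ge2$. Logarithms are base 2, and $0<\epsilon,\delta<1$.

Call $g$ *admissible* if it is nondecreasing, $g(1)=1$, and $g(jk)\le g(j)g(k)$. The least function satisfying (1) for a nonzero $f$ is admissible: pad with empty sets for monotonicity, and group the sets for submultiplicativity. So we consider only admissible $g$.

*Definition 1:* A $K$-approximation of a number $v$ is a number in $[v/K,v]$.

*Definition 2:* A $(\rho,\gamma)$-sketch of $f$ is a one-pass algorithm that, on every fixed sequence of at most $n$ identifiers, reports a $\rho$-approximation of $f$ with probability at least $1-\gamma$. Reporting does not change its state. We write $len$ for its space in bits, including stored random seeds.

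By rounding up, we may assume that every positive estimate is at least 1.

### A. Algorithm Description

Fix positive integers $h,t$ with $ht\le\log Y$. Set

$$B=\lceil (Y+1)^{1/(ht)}\rceil,\qquad N=B^{ht}>Y.$$

Let $\Delta_\ell=(1+\epsilon)^\ell$, and let $L$ be the least integer with $\Delta_L>f_{max}$. We use $(\rho,\gamma)$-sketches with $\gamma=\delta/(2n^2htB(L+1))$.

Each level $\ell=0,\dots,L$ searches for a threshold at which the aggregate reaches about $\Delta_\ell$. The levels run in parallel. A level starts with the integer interval $I=[0,N-1]$, and each pass shortens $I$ by a factor $B^h$. After $t$ passes a single point $p_\ell$ remains.

The *children* of an interval are its $B$ consecutive parts of equal length. During a pass, a level keeps a stack of *frames*

$$(I_1,\tau_1),\dots,(I_r,\tau_r),\qquad r\le h+1,$$

where $I_{i+1}$ is a child of $I_i$ and $\tau_i$ is a start time. Initially the only frame is $(I,1)$.

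A frame $i\le h$ owns one sketch for each child $J$ of $I_i$. This sketch receives every $x_k$ with $k\ge\tau_i$ and $y_k\le\max J$, including those with $y_k<\min J$. The child $J$ is *open* if $i=r$, or if $J$ lies strictly to the left of $I_{i+1}$.

**Algorithm 1: Level $\ell$, when $(x_k,y_k)$ arrives**

For $i=1,2,\dots$, as long as $i\le\min(r,h)$ for the current value of $r$:

1. Insert $x_k$ into the sketch of each child $J$ of $I_i$ with $y_k\le\max J$.
2. If some open child of $I_i$ has estimate at least $\Delta_\ell$, let $J$ be the leftmost one. Delete all frames after frame $i$ and push $(J,k)$. Its sketches, if any, are empty and use fresh randomness.

At the end of the pass, replace $I$ by the interval of length $|I|/B^h$ that ends at $\max I_r$.

**Algorithm 2: On a query $c\in\{0,\dots,Y-1\}$**

Return $\Delta_\ell$ for the largest $\ell$ with $p_\ell\le c$. If there is no such $\ell$, return 0.

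*Theorem 1 (Space Complexity):* The algorithm uses

$$O\big(\epsilon^{-1}\log f_{max}\cdot h\,Y^{1/(ht)}\cdot(len+\log Y)\big)$$

bits.

*Proof:* Each of the $O(\epsilon^{-1}\log f_{max})$ levels stores at most $hB$ sketches and $h+1$ intervals. Start times are needed only in the analysis. Finally, $B=O(Y^{1/(ht)})$ and $N\le2^{ht}(Y+1)\le Y(Y+1)$. ∎

### B. Algorithm Correctness

Let $G$ be the event that every estimate consulted is a $\rho$-approximation.

*Lemma 1:* $\Pr[G]\ge1-\delta$.

*Proof:* Imagine that each sketch runs to the end of its pass, even if it is deleted. Condition on the history up to its creation. Its input sequence is then fixed and its randomness is fresh, so it ever errs with probability at most $n\gamma$. At most $(n+1)htB(L+1)$ sketches are created, and a union bound finishes the proof. ∎

Assume $G$ from now on. Put $\lambda_0=0$, and $\lambda_\ell=\rho\Delta_\ell$ for $\ell\ge1$. Fix a level $\ell$, and call a multiset *light* if its value is at most $\lambda_\ell$. After every step, all open children have estimates below $\Delta_\ell$, so their sketches have light inputs.

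*Lemma 2:* If a child $J$ of $I_i$, with $i\le h$, is open at the end of a pass, then $f(S_{\le\max J})\le g(h)\lambda_\ell$.

*Proof:* Cut $S_{\le\max J}$ into $i$ pieces by arrival time, with the pieces starting at $\tau_1,\dots,\tau_i$. The last piece is the input of the sketch of $J$, so it is light.

Let $j<i$. Since $J\subseteq I_{j+1}$, piece $j$ is contained in what the sketch of the child $I_{j+1}$ in frame $j$ received before step $\tau_{j+1}$. If $\tau_{j+1}=\tau_j$, this is empty. Otherwise that child was open after step $\tau_{j+1}-1$. In both cases piece $j$ is light. Now apply (1). ∎

Call an interval $I$ a *bracket* if

- (a) $f(S_{<\min I})\le g(h)\lambda_\ell$, and
- (b) $\max I=N-1$ or $f(S_{\le\max I})\ge\Delta_\ell$.

*Lemma 3:* If a pass starts with a bracket $I$, it ends with a bracket $I'$.

*Proof:* If $r=1$ at the end of the pass, then $\max I'=\max I$ and (b) is inherited. Otherwise frame $r$ was pushed because a sub-multiset of $S_{\le\max I_r}$ had estimate at least $\Delta_\ell$. This gives (b).

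If $r\le h$, the last child of $I_r$ is open, and Lemma 2 gives (a). Suppose $r=h+1$, so that $I'=I_{h+1}$. If $\min I'=\min I$, then (a) is inherited. Otherwise some $i\le h$ has $\min I_i<\min I_{i+1}=\min I'$. The child just to the left of $I_{i+1}$ is open and ends at $\min I'-1$, so Lemma 2 again gives (a). ∎

*Theorem 2:* Suppose $f$ satisfies (1). With probability at least $1-\delta$, Algorithm 2 returns a $(1+\epsilon)\rho\,g(h)$-approximation of $f(S_{\le c})$ for all $c$ simultaneously.

*Proof:* The interval $[0,N-1]$ is a bracket. Under $G$, every $\{p_\ell\}$ is therefore a bracket for its level.

If the algorithm returns 0, then $c<p_0$, and (a) gives $f(S_{\le c})=0$. Suppose it returns $\Delta_\ell$. Since $p_\ell\le c<N-1$, (b) gives $f(S_{\le c})\ge\Delta_\ell$. Hence $\ell<L$ and $c<p_{\ell+1}$. By (a) for level $\ell+1$, we get $f(S_{\le c})\le g(h)\rho(1+\epsilon)\Delta_\ell$. ∎

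### C. Smooth Aggregates

The factor $g(h)$ arises because new sketches start empty. For smooth aggregates we can instead copy a neighbouring sketch. This subsection does not assume (1).

Write $A'\preceq_k A$ if $f(A'\uplus C)\le(1+\alpha)^kf(A\uplus C)$ for every multiset $C$. Such relations compose by adding their indices, and they survive adding the same item to both sides.

*Definition 3 (after [2]):* For $0<\beta\le\alpha\le1$, the aggregate $f$ is $(\alpha,\beta)$-smooth if $A\subseteq A'$ and $f(A')\le(1+\beta)f(A)$ imply $A'\preceq_1A$.

A submodular aggregate satisfies $f(A'\uplus C)-f(A\uplus C)\le f(A')-f(A)$, so it is $(\alpha,\alpha)$-smooth.

Conditions II and IV of [1] also imply smoothness. Condition IV says that removing a subset of value at most $c_2^f(\eta)f(R)$ from $R$ leaves value at least $(1-\eta)f(R)$. In the setting of Definition 3, superadditivity gives $f(A'-A)\le\beta f(A'\uplus C)$. So $\beta=\min\{\alpha,c_2^f(\alpha/2)\}$ works.

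Let $H=\lceil\log Y\rceil$ and $\rho=(1+\beta)^{1/3}$. We keep a binary tree of dyadic intervals $[a,b)$, initially just the root $[0,2^H)$. Each endpoint $e$ has a multiset $A_e$, initially empty. It is represented by $H+1$ independent $(\rho,\delta/(7nY))$-sketches, numbered $0,\dots,H$.

**Algorithm 3: Smooth aggregates, when $(x,y)$ arrives**

1. While the leaf $[a,b)$ containing $y$ is not a singleton, split it. Give the new midpoint copies of the sketches of $a$.
2. Insert $x$ at every endpoint $e>y$.
3. For $r=0,\dots,H-1$, test each internal node $[a,b)$ of depth $r$ using the sketches numbered $r$. If $est(A_b)\le\rho^2est(A_a)$, delete the node's descendants and interior endpoints.

On a query $c$, find the leaf $[a,b)$ containing $c$. Return the estimate of sketch $H$ at $b$ if the leaf is a singleton, and at $a$ otherwise.

*Theorem 3:* Suppose $f$ is $(\alpha,\beta)$-smooth for $\alpha=\epsilon/(2H+2)$. With probability at least $1-\delta$, Algorithm 3 stores $O(\beta^{-1}\log^2Y\log f_{max})$ sketches and gives a $(1+\epsilon)$-approximation for all $c$.

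*Proof:* Give the endpoints of the root rank 0, and the midpoint of a node of depth $r$ rank $r+1$. The endpoints of a node of depth $r$ have rank at most $r$.

We first deal with the dependence between sketches. The creation, copying and deletion of endpoints of rank at most $r$ are determined by the stream and the tests at depths below $r$. By induction, they depend only on the randomness of sketches numbered below $r$. Given that randomness, each consulted sketch numbered $r$ has been run on a fixed sequence. At most $7nY$ estimates are consulted, so all are correct with probability at least $1-\delta$. Assume that they are.

With $S$ denoting the stream so far, we claim three invariants.

- (i) $A_e\subseteq S_{<e}$, and $A_e\subseteq A_{e'}$ for $e<e'$.
- (ii) $A_b\preceq_1A_a$ for every non-singleton leaf $[a,b)$.
- (iii) $S_{<e}\preceq_{\mathrm{rank}(e)}A_e$.

Splitting a leaf of depth $r$ at its midpoint $m$ sets $A_m=A_a$. This preserves (i) and (ii). It preserves (iii) because

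$$S_{<m}\subseteq S_{<b}\preceq_rA_b\preceq_1A_a=A_m.$$

Step 2 adds $x$ to $A_e$ exactly when $x$ joins $S_{<e}$. It adds $x$ to both ends of a non-singleton leaf or to neither, since no such leaf contains $y$. A node collapsed in Step 3 has $f(A_b)\le\rho^3f(A_a)$, so smoothness gives (ii).

By the invariants, the multiset $A$ used for a query satisfies $A\subseteq S_{\le c}\preceq_HA$. The factor is thus at most $\rho(1+\alpha)^H\le(1+\alpha)^{H+1}\le1+\epsilon$.

An internal node that survives Step 3 has $f(A_b)>\rho f(A_a)$. Nodes of one depth are disjoint, so by (i) at most $1+\log_\rho f_{max}$ of them survive. Step 1 adds at most one per depth. Hence there are $O(H\beta^{-1}\log f_{max})$ endpoints, each with $H+1$ sketches. ∎

## III. A Matching Multipass Lower Bound

Algorithm 1 finds $h$ base-$B$ digits of a threshold in each pass. We now show that no algorithm can do better in general. The stream is divided among $ht+1$ players, and each digit of a hidden threshold is shared so that any $t$ players know nothing about it. In $t$ passes there are only $ht+1$ blocks of $t$ consecutive turns.

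Let $d=ht$ and $P=d+1$, and assume $Y^{1/d}\ge8d$. By Bertrand's postulate there is a prime $q$ with

$$q>P,\qquad 2q^d\le Y,\qquad q=\Omega(Y^{1/d}).$$

We identify $\mathbb F_q$ with the ordered set $\{0,\dots,q-1\}$. An index $i\in\{1,\dots,P\}$ is *late* if $i>P-t$, and *early* otherwise.

### A. The Hard Aggregate

A *point* is a tuple $\theta=(p_1,\dots,p_d)$ of polynomials over $\mathbb F_q$ of degree at most $t$. Its $i$-th *trace* is the word

$$\pi_i(\theta)=\big(p_1(i),p_1(0),\ p_2(i),p_2(0),\ \dots,\ p_d(i),p_d(0)\big).$$

We call the odd positions *share positions* and the even positions *digit positions*.

An identifier is a pair $(i,w)$ with $1\le i\le P$ and $w\in\mathbb F_q^{2d}$. It takes $O(\log Y)$ bits. A point $\theta$ *hits* $(i,w)$ in either of two cases:

- the first difference between $\pi_i(\theta)$ and $w$ is at a digit position, and $\pi_i(\theta)$ is larger there;
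- $\pi_i(\theta)=w$ and $i$ is late.

Let $\kappa(R)$ be the least number of points that together hit all of $R$, or $h+1$ if $h$ points do not suffice. Define $f(R)=g(\kappa(R))$, with $g(0)=0$.

*Lemma 4:* The aggregate $f$ is monotone and satisfies (1).

*Proof:* The function $\kappa$ is monotone and subadditive. If $k=\max_i\kappa(R_i)$, a union of $j$ sets $R_i$ has value at most $g(jk)\le g(j)g(k)$. ∎

*Lemma 5:* The aggregate $f$ has an exact, deterministic, mergeable sketch of $O(ht\,2^h\log Y)$ bits.

*Proof:* Call two sets of identifiers *equivalent* if they have the same hitting sets of size at most $h$. Equivalence determines $f$ and is preserved by unions. The sketch of $R$ is an inclusion-minimal equivalent subset $Z\subseteq R$. To insert or merge, take a union and prune it. Pruning can enumerate the sets of at most $h$ points in $O(ht\log Y)$ bits. It remains to show that $Z$ contains at most $2^h$ words for each index $i$.

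Suppose two such words first differ at a digit position. Every point that hits the word with the larger digit also hits the other word, which contradicts minimality. So the trie of these words branches only at share positions.

Fix a word $w$ in the trie. By minimality, some set $T$ of at most $h$ points hits all of $Z$ except $(i,w)$. Consider a branch that leaves the path of $w$ at position $e$, and a word $w'$ in that branch. Some $\theta\in T$ hits $(i,w')$.

The trace $\pi_i(\theta)$ cannot first differ from $w'$ before position $e$, since $\theta$ would then hit $(i,w)$. It cannot first differ at $e$, which is a share position. So it agrees with $w'$ through position $e$. Different branches leaving the path therefore need different points of $T$.

Hence the numbers of children $k_1,k_2,\dots$ along any root-to-leaf path satisfy $\sum_j(k_j-1)\le h$, and so $\prod_jk_j\le2^h$. A uniformly random descent reaches each leaf with probability at least $2^{-h}$. There are thus at most $2^h$ leaves. ∎

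### B. Pointer Jumping with Shared Pointers

Consider the complete $q$-ary tree of depth $r$, where $0\le r\le d$. Each of $P$ players holds a *table* with an element of $\mathbb F_q$ at every internal node. The table of an early player also has a bit at every leaf.

The distribution $\mathcal D_r$ is defined as follows.

- Choose independent uniform polynomials $p_1,\dots,p_r$ of degree at most $t$, and a uniform bit $z$.
- Let $v_0$ be the root, and let $v_k$ be child number $p_k(0)$ of $v_{k-1}$.
- The entry of player $i$ at $v_{k-1}$ is $p_k(i)$. The bit of every early player at $v_r$ is $z$.
- All other entries are independent and uniform.

The values of a uniform polynomial of degree at most $t$ at any $t+1$ arguments are independent and uniform [13]. In particular, each single table is uniformly distributed.

List the players $1,\dots,P$ a total of $t$ times, and cut the list into $d+1$ *blocks* of $t$ consecutive turns. The players within a block are distinct. The last block consists of the late players.

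*Definition 4:* In an $r$-protocol, players speak in the order of the last $r+1$ blocks, writing $s$ bits on a blackboard in each turn. A referee then sees the blackboard and $p_1,\dots,p_r$, and guesses $z$. Let $\mathrm{val}_r$ be the largest success probability under $\mathcal D_r$.

By averaging, public and private coins do not increase $\mathrm{val}_r$. We use the following standard fact.

*Fact 1:* Let $X_0,\dots,X_{q-1}$ be independent, and let $M$ be an $s$-bit function of them. Let $J$ be an independent uniform index, and let $M'$ be an independent copy of $M$. Then $(J,X_J,M)$ and $(J,X_J,M')$ are within total variation distance $\sqrt{s/q}$.

Indeed, independence gives $\sum_jI(X_j;M)\le s$, and the claim follows from the inequalities of Pinsker and Jensen. Here $q$ may be any positive integer.

*Lemma 6:* $\mathrm{val}_d\le\frac12+dt\sqrt{s/q}$.

*Proof:* In a 0-protocol only late players speak, so $\mathrm{val}_0=1/2$. We show that $\mathrm{val}_r\le\mathrm{val}_{r-1}+t\sqrt{s/q}$ for $r\ge1$.

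Fix an optimal deterministic $r$-protocol. Put $p=p_1$ and $J=p(0)$. Let $W$ consist of all the players' sub-tables at child $J$, together with $p_2,\dots,p_r$ and $z$. Then $W$ has law $\mathcal D_{r-1}$ and is independent of $p$. Let $U_i$ be the list of the other $q-1$ sub-tables of player $i$. The $U_i$ are uniform, and are independent of each other and of $(p,W)$.

Let $i_1,\dots,i_t$ be the speakers of the protocol's first block, and let $\Pi$ be their messages. In the hybrid experiment $\mathcal H_a$, each of the first $a$ speakers computes its message from its true root entry and $q$ fresh uniform sub-tables. The remaining speakers use their true tables. Thus $\mathcal H_0$ is the real execution, and in $\mathcal H_t$ the pair $(p,\Pi)$ is independent of $W$.

To compare $\mathcal H_{a-1}$ with $\mathcal H_a$, condition on the $t$ shares $p(i_1),\dots,p(i_t)$ and on the first $a-1$ messages. Those messages depend only on the shares and on fresh randomness. So $J$ is still uniform, it now determines $p$, and it is independent of $W$ and the $U_i$, whose laws are unchanged.

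The true sub-tables $X_0,\dots,X_{q-1}$ of speaker $i_a$ are therefore independent, uniform, and independent of $J$. Let $M$ be this speaker's message. By Fact 1, the laws of $(J,X_J,M)$ in the two hybrids are within distance $\sqrt{s/q}$.

Both hybrids complete this triple in the same way. They draw $W$ from $\mathcal D_{r-1}$ conditioned on player $i_a$ having table $X_J$. They then compute the later messages using the independent lists $U_{i_b}$, $b>a$. Summing over $a$, the laws of $(p,W,\Pi)$ in $\mathcal H_0$ and $\mathcal H_t$ are within distance $t\sqrt{s/q}$.

We now build an $(r-1)$-protocol for the instance $W$.

1. The players publicly draw $(p,\Pi)$ as in $\mathcal H_t$.
2. Player $i$ puts $p(i)$ at the root and its input table at child $p(0)$.
3. Player $i$ privately draws $U_i$ uniformly among the lists consistent with its own message in $\Pi$. There is no constraint if it does not speak in $\Pi$, and it chooses arbitrarily if no list is consistent.
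4. The players and the referee run the rest of the original protocol.

Given $(p,W)$, the event that the real first block produces $\Pi$ is an intersection of constraints, each on a single $U_i$. So in $\mathcal H_0$, given $(p,W,\Pi)$, the $U_i$ are independent and have exactly the laws used in Step 3. The new execution is therefore within distance $t\sqrt{s/q}$ of the real one. ∎

### C. The Reduction

*Theorem 4:* Let $g$ be admissible, and let $h,t\ge1$ satisfy $Y^{1/(ht)}\ge8ht$. There is a monotone aggregate $f$ that satisfies (1), has an exact deterministic mergeable sketch of $O(ht\,2^h\log Y)$ bits, and has the following property. For $K<g(h+1)$, every $t$-pass algorithm that $K$-approximates $f(S_{\le c})$ with probability at least $2/3$ uses

$$\Omega\!\left(\frac{Y^{1/(ht)}}{h^2t^4}\right)$$

bits of memory. This holds on insertion-only streams of length at most $htY$.

*Proof:* Take the aggregate of Section III-A and an instance from $\mathcal D_d$. Number the leaves $0,\dots,q^d-1$ lexicographically.

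For each leaf $u=(j_1,\dots,j_d)$, player $i$ creates the identifier

$$\big(i,(b_1,j_1,\dots,b_d,j_d)\big),$$

where $b_k$ is its entry at the node $(j_1,\dots,j_{k-1})$. The attribute is $2u$ if $i$ is late. If $i$ is early, it is $2u$ plus the player's bit at $u$. The stream lists the items of players $1,\dots,P$ in order, and has length $Pq^d\le htY$.

The players simulate an $s$-bit algorithm by writing its memory after each turn. The referee knows $\theta^*=(p_1,\dots,p_d)$, and hence the leaf $u^*=v_d$. It asks the query $c=2u^*$.

Suppose $z=1$. The selected items are those with $u<u^*$, and those of the late players at $u^*$. The latter equal the traces of $\theta^*$, so $\theta^*$ hits them. Now let $u<u^*$ first differ from $u^*$ in digit $k$. The first $k$ shares of its word come from $v_0,\dots,v_{k-1}$, so they agree with the trace of $\theta^*$. The first difference is thus at digit $k$, where the trace is larger. Hence $\theta^*$ hits every selected item, and $f(S_{\le c})=1$.

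Suppose $z=0$. All $P$ items $(i,\pi_i(\theta^*))$ are now selected. The point $\theta^*$ hits only the $t$ late ones. Let $(p'_1,\dots,p'_d)$ be any other point, and let $k$ be the first index with $p'_k\ne p_k$. This point can hit item $i$ only if $p'_k(i)=p_k(i)$, which holds for at most $t$ values of $i$. So $h$ points hit at most $ht<P$ of these items, and $f(S_{\le c})=g(h+1)$.

A $K$-approximation distinguishes the two cases, so $\mathrm{val}_d\ge2/3$. Lemma 6 gives $s\ge q/(36d^2t^2)$. ∎

For the bound $\widetilde\Theta(Y^{1/(t\lfloor K\rfloor)})$ stated in the introduction, take $g(j)=j$ and $h=\lfloor K\rfloor$. The hard aggregate is then $\kappa$ itself, which is subadditive. For the upper bound, choose $(1+\epsilon)\rho\le K/h$ in Theorem 2.

*Remark 1:* The sketch in Lemma 5 has polylogarithmic size when $h=O(\log\log Y)$. For constant $t\ge2$, the worst-case factor attainable in polylogarithmic space, over subadditive aggregates with polylogarithmic sketches, therefore lies between $\Omega(\log\log Y)$ and $O(\log Y/\log\log Y)$. We leave this gap open. The next section closes it for one pass.

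## IV. Interval Selection

Let the identifiers be intervals of consecutive integers within $[0,Y)$, and let $n\le Y$. Let $f$ be the largest number of pairwise disjoint intervals. This aggregate is monotone and subadditive.

*Theorem 5:* Let $1\le h\le\log Y$, and consider one-pass algorithms for correlated interval selection with success probability $2/3$.

1. Factor $(2+\epsilon)h$ is achievable with $Y^{1/h}\,\mathrm{poly}(\epsilon^{-1}\log Y)$ bits.
2. Any factor below $h+1$ requires $\Omega(Y^{1/h}/h^2)$ bits.

In particular, the best factor in polylogarithmic space is $\Theta(\log Y/\log\log Y)$.

*Proof:* The algorithm of [8] uses $O(\epsilon^{-5}\log^6Y)$ words and returns a value in $[(1-\epsilon)f/2,f]$ with probability at least $2/3$. Taking medians reduces its failure probability. Theorems 1 and 2 with $g(j)=j$ then give part 1, after rescaling $\epsilon$.

For part 2 we use the CHAIN distribution of [10]. Let $D=\lfloor Y^{1/h}\rfloor\ge2$. Choose independent uniform indices $j_1,\dots,j_h\in\{0,\dots,D-2\}$ and a uniform bit $z$. Player $k\le h$ knows $j_1,\dots,j_{k-1}$, and holds a string $X^k$ of $D-1$ bits that is uniform subject to $X^k_{j_k}=z$. A final player knows all the indices.

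Define nested cells, for $0\le k\le h$, by

$$a_k=\sum_{i\le k}j_iD^{h-i},\qquad C_k=[a_k,\ a_k+D^{h-k}).$$

For each $j\in\{0,\dots,D-2\}$, player $k$ inserts the interval

$$T_{k,j}=\big[a_{k-1}+(j+1)D^{h-k},\ a_{k-1}+D^{h-k+1}\big)$$

with attribute $a_{k-1}+(j+X^k_j)D^{h-k}$. The final player inserts $C_h$ with attribute 0 and asks the query $c=a_h$. All attributes are below $D^h\le Y$, and the stream has $h(D-1)+1\le Y$ items.

The interval $T_{k,j}$ lies in $C_{k-1}$. It contains $C_k$ if $j<j_k$, and is disjoint from $C_k$ if $j=j_k$. Since $c\in C_k$, it is selected exactly when $j+X^k_j\le j_k$.

If $z=1$, every selected interval contains $C_h$, so $f(S_{\le c})=1$. If $z=0$, the intervals $T_{1,j_1},\dots,T_{h,j_h},C_h$ are selected and pairwise disjoint, so $f(S_{\le c})\ge h+1$. An $s$-bit algorithm with factor below $h+1$ therefore recovers $z$ with probability at least $2/3$. Fix its coins so that this remains true.

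Replace $X^1,\dots,X^h$, one at a time and in this order, by independent uniform strings. At the $k$-th replacement, condition on $j_1,\dots,j_{k-1}$ and the memory received by player $k$. Then $X^k$ is uniform and independent of $j_k$, and $z=X^k_{j_k}$. The rest of the experiment depends only on $j_k$, $z$, the outgoing memory and fresh randomness. By Fact 1, the replacement changes the success probability by at most $\sqrt{s/(D-1)}$.

After all replacements, the output is independent of $z$. Hence $1/6\le h\sqrt{s/(D-1)}$, which proves part 2.

For the last claim, take $h=\lceil\log Y/\log\log Y\rceil$ in part 1. Against a space bound of $\log^CY$, take $h=\lfloor\log Y/((C+3)\log\log Y)\rfloor$ in part 2. ∎
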